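# A SHORT PROOF OF THE SPAN-BASED BOUND FOR INEXACT MODEL-BASED PLANNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sapronov & Yudin (2025) bound the loss of a policy obtained by approximately solving the empirical Bellman equation of a Discounted Markov Decision Process (DMDP). Their bound separates the solver error from a statistical error governed by the span of the optimal bias function. We give a self-contained proof of about one page. It rests on one application of Markov's inequality and the expansion of one square, which together control the sampling error along all policies at once.

The sample size and the accuracy range are those of the original theorem, and no lower bound on the discount factor is needed. The printed theorem omits a factor 2 that occurs in its own proof. We prove a sharper form of the corrected bound for all parameters. We also prove the printed bound in exactly the parameter range where it is true, and give a counterexample outside that range.

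## 1 INTRODUCTION

Reinforcement Learning seeks good policies for a Markov Decision Process (MDP) whose transition law is unknown. When a generative model supplies transitions from any state-action pair, the natural method is to estimate the law and plan in the estimated model. Average reward problems are often handled this way after a reduction to a DMDP with discount factor $\gamma$ near one. Iterative solvers are slow in that regime, so a useful guarantee must allow the solver to stop early.

Theorem 1 of Sapronov & Yudin (2025) is such a guarantee. Let $H$ be the span of the optimal bias and let $\eta\in(0,1)$ be a parameter. With $\tilde O\big(H(1-\gamma)^{-2}\varepsilon^{-2}\eta^{-4}\big)$ samples per pair, the theorem asserts that the policy $\pi_t$ greedy for an iterate $V_t$ satisfies

$$\|V^*-V^{\pi_t}\|_\infty\le\varepsilon+\frac{1}{(1-\gamma)\eta}\|\hat V_p^*-V_t\|_\infty, \tag{1}$$

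where $\hat V_p^*$ is the exact solution of the perturbed empirical problem. The purpose of this paper is to prove this result by elementary means, with the correct coefficient in the last term.

### 1.1 Literature Review

Table 1 lists the closest span-based analyses and the tools they use. They build on Gheshlaghi Azar et al. (2013), who obtained the rate $(1-\gamma)^{-3}$ from Bernstein's inequality and a Bellman equation for the variance. Zurek & Chen (2023) replaced one factor $(1-\gamma)^{-1}$ by $H$, using a multistep form of that equation and the leave-one-out analysis of Li et al. (2020).

Sapronov & Yudin (2025) treat the optimal policy and the returned policy separately. They use three variance lemmas of Zurek & Chen (2023), a policy evaluation lemma of Li et al. (2020), Bernstein's inequality, and the bounds of Weissman et al. (2003) and Singh & Yee (1994). They then solve two nested inequalities for the unknown errors.

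Zurek & Chen (2024) dispense with the reward perturbation. Zurek & Chen (2026) simplify the error decomposition to two Bernstein-type inequalities and obtain sharp logarithmic factors by bracketing a Bellman residual in absorbing MDPs. Their main theorems for discounted planning concern policies with empirical suboptimality at most $1/((1-\gamma)n)$, where $n$ is the sample size per pair. These leave-one-out arguments also reach small sample sizes, which neither (1) nor the present paper covers.

| Reference | Main tools | Needs $n\gtrsim\lvert S\rvert/(1-\gamma)^2$ |
|---|---|---|
| Zurek & Chen (2023) | Multistep variance equation, leave-one-out with perturbation | no |
| Sapronov & Yudin (2025) | Multistep variance equation, policy evaluation lemma, Bernstein and $\ell_1$ bounds | yes |
| Zurek & Chen (2026) | Absorbing MDPs, residual bracketing, Bernstein-type bounds | no |
| This paper | Markov's inequality, expansion of a square | yes |

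Table 1: Tools used in span-based analyses of model-based planning.

Our ingredients have precedents.

- Lemma 1 is the usual exponential moment estimate, in a linear form like that of Beygelzimer et al. (2011).
- The span estimate in Lemma 2 is due to Wei et al. (2020).
- It is known that the span controls cumulative variance along any policy. See Zamir et al. (2026, Section 3.2) and especially Chen et al. (2026, Section 3.2), who use this fact and a one-step error certificate in a model-free algorithm. Inequality (4) is a one-step, uncentered version of that fact.
- The cancellation we exploit is that of potential-based reward shaping (Ng et al., 1999).
- We keep from Sapronov & Yudin (2025) the idea of absorbing a remainder through an $\ell_1$ bound. Our comparison of greedy actions is the classical one behind Singh & Yee (1994).

Our contribution is to arrange these ideas so that a single linear estimate, (12) below, serves for every policy. The policy evaluation lemma, the variance equations and the empirical values of individual policies are then unnecessary, and no auxiliary MDP is built. Everything beyond the textbook facts in Section 1.2 is proved here.

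### 1.2 Problem Setup

Let $(S,A,P,r,\gamma)$ be a finite DMDP with $r\in[0,1]$ and $\gamma\in(0,1)$, and put $L=1/(1-\gamma)$. We write $P_{sa}f=\sum_{s'}P(s'|s,a)f(s')$ and $\|f\|_{span}=\max f-\min f$. Squares, absolute values and inequalities of vectors are taken entrywise. Scalars are identified with constant vectors.

For a stationary policy $\pi$ and a function $b$ on $S\times A$, let $b_\pi(s)=\sum_a\pi(a|s)b(s,a)$, and define the matrix $P_\pi$ likewise. The matrix

$$G_\pi=(I-\gamma P_\pi)^{-1}=\sum_{k\ge0}\gamma^kP_\pi^k$$

is nonnegative with row sums $L$, and the value of $\pi$ is $V^\pi=G_\pi r_\pi$. The Bellman operator $(\mathcal TV)(s)=\max_a[r(s,a)+\gamma P_{sa}V]$ is a monotone contraction. Its fixed point $V^*\in[0,L]^S$ dominates every $V^\pi$ and equals $V^{\pi^*}$ for some policy $\pi^*$.

As in the original setting, the optimal gain $\rho^*$ is a scalar and the optimal bias $h$ satisfies

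$$\rho^*+h(s)=\max_a\,[r(s,a)+P_{sa}h]. \tag{2}$$

This holds in every weakly communicating MDP (Puterman, 2014). We set $H=\|h\|_{span}$ and assume $H>0$, as the accuracy range (5) requires. Any positive upper bound on the span would serve equally well.

## 2 MAIN RESULT

Draw $n$ independent next states from each pair $(s,a)$, and let $\hat P_{sa}$ be their empirical distribution. Given a perturbation $Z\in[0,\xi]^{S\times A}$, put $\tilde r=r+Z$ and let $\hat V_p^*$ be the solution of

$$\hat V_p^*(s)=\max_a\,[\tilde r(s,a)+\gamma\hat P_{sa}\hat V_p^*].$$

A policy is *greedy* for $V$ if at each state it uses only actions maximizing $\tilde r(s,a)+\gamma\hat P_{sa}V$. Fix $\delta\in(0,1)$ and any

$$\beta\ge2\log(2|S||A|/\delta).$$

This covers both values of $\beta$ used by Sapronov & Yudin (2025).

We need two lemmas, proved in Appendices A.1 and A.2. The first is the only probabilistic estimate in the proof.

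**Lemma 1.** *Fix a pair $(s,a)$ and a nonrandom function $f:S\to[-1,1]$. With probability at least $1-2e^{-\beta}$,*

$$|(\hat P_{sa}-P_{sa})f|\le P_{sa}f^2+\frac{\beta}{n}. \tag{3}$$

**Lemma 2.** *Let $w=\max_sV^*(s)-V^*$. Then $0\le w\le\min\{2H,L\}$, and for every pair $(s,a)$,*

$$P_{sa}\big(\gamma w-w(s)\big)^2\le4H+\gamma P_{sa}w^2-w(s)^2. \tag{4}$$

The lemmas fit together because (3) is linear in the second moment. Along any policy, the expected discounted sum of the last two terms of (4) telescopes to $-w^2\le0$. Only the constant $4H$ remains, even if the policy was chosen after seeing the samples.

We now recall the algorithm, with its original parameters.

---

**Algorithm 1** Perturbed model-based planning (Sapronov & Yudin, 2025)

**Input:** $\gamma,\eta\in(0,1)$, and $\varepsilon,n$ such that

$$0<\varepsilon\le\frac{1-\eta}{\frac15+(2-\eta)\sqrt{\frac{|S|}{500H}}},\qquad n\ge\frac{500H\beta}{(1-\gamma)^2\varepsilon^2\eta^4}. \tag{5}$$

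1. Build $\hat P$ from $n$ samples per pair.
2. Put $\xi=(1-\gamma)\varepsilon\eta/4$ and draw the entries of $Z$ independently and uniformly from $(0,\xi)$.
3. Run any iterative method on $(\hat P,\tilde r,\gamma)$, from any starting point, to obtain $V_t$.
4. Return a policy $\pi_t$ that is greedy for $V_t$.

---

**Theorem 1.** *Suppose $n\ge36|S|\beta/(1-\gamma)^2$. With probability at least $1-\delta$, the following holds simultaneously for all $\xi\ge0$, all $Z\in[0,\xi]^{S\times A}$, all $V_t\in\mathbb R^S$ and all $\pi_t$ greedy for $V_t$:*

$$\|V^*-V^{\pi_t}\|_\infty\le\frac1{1-\gamma}\left(12\sqrt{\frac{H\beta}{n}}+\frac32\,\xi+\gamma\|\hat V_p^*-V_t\|_{span}\right). \tag{6}$$

*Every input of Algorithm 1 meets the condition on $n$, and on the same event its output satisfies*

$$\|V^*-V^{\pi_t}\|_\infty\le\varepsilon+\frac{\gamma}{1-\gamma}\|\hat V_p^*-V_t\|_{span}. \tag{7}$$

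The proof is in Appendix A.3. Since $\|\cdot\|_{span}\le2\|\cdot\|_\infty$, the theorem relates to the printed bound (1) as follows.

First, equation (39) of Sapronov & Yudin (2025) bounds the solver's contribution by $\frac{2}{1-\gamma}\|\hat V_p^*-V_t\|_\infty$, and the 2 is absent from their equation (42) onward. With it restored, the coefficient in (1) is $\frac{2}{(1-\gamma)\eta}$. Inequality (7) gives the smaller coefficient $\frac{2\gamma}{1-\gamma}$ for **every** $\eta\in(0,1)$.

Second, (7) implies (1) **exactly as printed** whenever $2\gamma\eta\le1$, and in particular for all $\eta\le\frac12$. It also implies (1) for every $\eta$ if $\hat V_p^*-V_t$ has constant sign, because the span is then at most the norm. This covers policy iteration and value iteration started at zero, for which $V_t\le\hat V_p^*$.

Third, when $2\gamma\eta>1$ the printed bound is **false** in general, as Section 3 shows. The correction is therefore unavoidable.

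Finally, the original proof assumes $\gamma\ge1-1/H$. Theorem 1 does not.

## 3 EXAMPLE

This section is not used in the proof of Theorem 1. It adapts the standard two-state example for greedy policies (see Bertsekas & Tsitsiklis, 1996) to Algorithm 1.

### 3.1 Setup

There are two states, $0$ and $1$, and two actions. The action *stay* keeps the current state. The action *switch* moves from $0$ to $1$ surely, and from $1$ to $0$ with probability $p$. The reward is $1$ for *stay* in state $1$ and is $0$ otherwise. The MDP is communicating for $p>0$, and $V^*=(\gamma L,L)$ for every $p$.

### 3.2 Value of H

Here $\rho^*=1$, and the solutions of (2) are $h=(0,1)$ and its translates. Thus $H=1$ for every $p$. The condition $\gamma\ge1-1/H$ holds, and the constraints (5) do not depend on $p$.

### 3.3 Results

**Proposition 1.** *Let $2\gamma\eta>1$ and let $T\ge0$ be an integer. There are inputs satisfying (5) and a starting point for value iteration such that (1) fails at step $T$ with probability tending to one as $p\downarrow0$.*

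*Proof.* Choose $d\in(\frac12,\gamma\eta)$. First take $p=0$ and $Z=0$, and define

$$V_t=\big(\gamma^{t-T}(\gamma L+d),\;L-\gamma^{t-T}d\big),\qquad0\le t\le T. \tag{8}$$

We have $V_t(0)\ge\gamma L+d>L-d\ge V_t(1)$. Hence *stay* is the unique greedy action in both states, and (8) is a run of value iteration. The returned policy never leaves state $0$, where it loses $\gamma L$. On the other hand, $\|\hat V_p^*-V_T\|_\infty=d$ and $Ld/\eta<\gamma L$.

Keep the starting point $V_0$. A perturbation $Z\in[0,\xi]^{S\times A}$ moves $V_T$ and $\hat V_p^*$ by at most $L\xi\le\varepsilon/4$. The inequalities that determine the greedy action and violate (1) are strict. So for small $\varepsilon$ both conclusions persist for every such $Z$.

Fix such an $\varepsilon$ and an $n$ satisfying (5), and now let $p>0$. With probability $(1-p)^n$, the empirical kernel equals the kernel for $p=0$. The algorithm then runs as above, and its true loss at state $0$ is still $\gamma L$. □

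## 4 CONCLUSION

The span-based guarantee for inexact planning follows from one observation: the sampling error at each state-action pair is at most a constant plus a term that telescopes under every policy. This gives the theorem of Sapronov & Yudin (2025) with its original sample size and accuracy range, for every discount factor and with the correct solver coefficient. The requirement $n\gtrsim|S|\beta/(1-\gamma)^2$, which is implicit in (5), remains. Its dependence on $|S|$ enters only through the $\ell_1$ estimate (9).

## A PROOFS

### A.1 Proof of Lemma 1

Since $e^y\le1+y+y^2$ for $|y|\le1$, and $1+x\le e^x$, independence gives

$$\mathbb E\,e^{n\hat P_{sa}f}=(P_{sa}e^f)^n\le e^{n(P_{sa}f+P_{sa}f^2)}.$$

By Markov's inequality, $\hat P_{sa}f>P_{sa}f+P_{sa}f^2+\beta/n$ has probability at most $e^{-\beta}$. The same holds for $-f$. □

### A.2 Proof of Lemma 2

Translate $h$ so that $0\le h\le H$, and put $u=h+L\rho^*$. By (2), $u-(1-\gamma)H\le\mathcal Tu\le u$. The left inequality says that $\mathcal T(u-H)\ge u-H$. Iterating $\mathcal T$ gives $u-H\le V^*\le u$, so $w\le2H$. Also $0\le w\le L$, since $0\le V^*\le L$.

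For every action we have $V^*(s)\ge\gamma P_{sa}V^*$. Together with $(1-\gamma)\max V^*\le1$, this gives $\gamma P_{sa}w\ge w(s)-1$. Therefore

$$P_{sa}\big(\gamma w-w(s)\big)^2=\gamma^2P_{sa}w^2-2w(s)\,\gamma P_{sa}w+w(s)^2\le\gamma P_{sa}w^2-w(s)^2+2w(s),$$

and $2w(s)\le4H$. □

### A.3 Proof of Theorem 1

**Step 1: the event.** Put $\mu=(1-\gamma)/6$ and $\lambda=\sqrt{\beta/(4Hn)}$. The hypothesis on $n$ reads $|S|\beta/n\le\mu^2$. For each pair $(s,a)$, apply Lemma 1 to the $|S|+1$ nonrandom functions

$$\mu\mathbb 1_{\{s'\}}\quad(s'\in S)\qquad\text{and}\qquad\lambda\big(\gamma w-w(s)\big).$$

The last one takes values in $[-1,1]$, because its square is at most $\lambda^2\|w\|_\infty^2\le2HL\lambda^2=L\beta/(2n)\le1$. The total failure probability is at most $2|S||A|(|S|+1)e^{-\beta}\le\delta$. We work on the event that all these inequalities hold. The rest of the proof is deterministic.

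Summing the inequalities for the indicators and dividing by $\mu$ gives

$$\|\hat P_{sa}-P_{sa}\|_1\le\mu+\frac{|S|\beta}{\mu n}\le\frac{1-\gamma}{3}. \tag{9}$$

For the last function, divide by $\lambda$ and use (4). Since $\hat P_{sa}-P_{sa}$ annihilates constants and $4H\lambda+\beta/(\lambda n)=4\sqrt{H\beta/n}$, we obtain

$$\gamma|(\hat P_{sa}-P_{sa})V^*|\le4\sqrt{H\beta/n}+\lambda\big(\gamma P_{sa}w^2-w(s)^2\big). \tag{10}$$

**Step 2: one estimate for all policies.** Center the empirical solution by setting $U=\hat V_p^*-L\xi/2$. Its residual in the true model splits as

$$U(s)-r(s,a)-\gamma P_{sa}U=g(s,a)+b(s,a),$$

where

$$g(s,a)=\hat V_p^*(s)-\tilde r(s,a)-\gamma\hat P_{sa}\hat V_p^*\ge0,\qquad b(s,a)=Z(s,a)-\frac\xi2+\gamma(\hat P_{sa}-P_{sa})U.$$

Write $U=V^*+(U-V^*)$, and apply (10) to the first part and (9) to the second:

$$|b(s,a)|\le c+\lambda\big(\gamma P_{sa}w^2-w(s)^2\big),\qquad c:=\frac\xi2+4\sqrt{\frac{H\beta}n}+\frac{1-\gamma}3\|U-V^*\|_\infty. \tag{11}$$

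For any policy $\pi$, the splitting gives $U-V^\pi=G_\pi(g_\pi+b_\pi)$. Since $G_\pi$ is nonnegative, (11) yields

$$|U-V^\pi-G_\pi g_\pi|\le G_\pi\big(c-\lambda(I-\gamma P_\pi)w^2\big)=Lc-\lambda w^2\le Lc. \tag{12}$$

**Step 3: the greedy policy.** Let $\tau=\gamma\|\hat V_p^*-V_t\|_{span}$. At a state $s$, let $a$ be greedy for $V_t$ and let $a'$ be greedy for $\hat V_p^*$. Then $g(s,a')=0$ and $\tilde r(s,a')-\tilde r(s,a)\le\gamma(\hat P_{sa}-\hat P_{sa'})V_t$, so

$$g(s,a)=g(s,a)-g(s,a')\le\gamma(\hat P_{sa'}-\hat P_{sa})(\hat V_p^*-V_t)\le\tau.$$

Apply (12) to $\pi^*$, using $g\ge0$, and to $\pi_t$, using $g_{\pi_t}\le\tau$:

$$V^*-Lc\le U\le V^{\pi_t}+L(c+\tau). \tag{13}$$

This holds for every $V_t$, and $c$ does not depend on $V_t$. The choice $V_t=\hat V_p^*$ has $\tau=0$. As $V^{\pi_t}\le V^*$, it shows that $\|U-V^*\|_\infty\le Lc$. The last term in the definition of $c$ is thus at most $c/3$, and so

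$$c\le\frac34\,\xi+6\sqrt{H\beta/n}.$$

For arbitrary $V_t$, (13) now gives $0\le V^*-V^{\pi_t}\le L(2c+\tau)$, which proves (6).

**Step 4: the inputs of Algorithm 1.** Condition (5) implies $\varepsilon\le(1-\eta)\sqrt{500H/|S|}$. Since $\eta^2(1-\eta)\le\frac4{27}<\frac16$, it follows that

$$n\ge\frac{|S|\beta L^2}{\eta^4(1-\eta)^2}\ge36|S|\beta L^2.$$

Finally, (5) and $\xi=(1-\gamma)\varepsilon\eta/4$ give

$$L\left(12\sqrt{\frac{H\beta}{n}}+\frac32\,\xi\right)\le\left(\frac{12\eta^2}{\sqrt{500}}+\frac{3\eta}8\right)\varepsilon<\varepsilon.$$

Hence (6) implies (7). □
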